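# Recurrent Event Analysis with Ordinary Differential Equations and Unrestricted Regression Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the ordinary differential equation (ODE) transformation model for the mean of a recurrent event process, with both functional parameters unknown. Meng, Tang, Xu and Zhu (2025) proved asymptotic normality of a sieve maximum pseudo-likelihood estimator (SMPLE). They assumed that the first regression coefficient equals one, that the counts have exponential moments, and that several information conditions hold. Under their smoothness conditions, the first assumption restricts the model. We remove it, replace the exponential moment by a second-moment condition, and drop the information conditions.

We assume conditionally independent censoring with a positive chance of complete follow-up, bounded nondegenerate covariates whose index has a density component, and functional parameters in known Hölder balls of orders $p_1,p_2\ge2$. A one-step correction of the SMPLE then estimates ratios of coefficients at the root-$n$ rate with a normal limit, and does so efficiently when the process is Poisson. It estimates the whole coefficient vector at the rate $n^{-p/(2p+1)}$, where $p=\max(p_1,p_2)$. This rate is minimax, and it cannot be attained uniformly without knowing which function is the smoother one. With slight undersmoothing, a variance lower bound and a uniform integrability condition, Wald regions for the whole vector are uniformly valid.

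## 1 Introduction

Hospital readmissions, infections and equipment failures can occur many times to one subject, and the dependence among the occurrences is seldom known. It is therefore common to model only the expected number of events given the covariates. Examples are the proportional mean model (Lin et al., 2000), which extends the intensity model of Andersen and Gill (1982), and the accelerated mean model (Lin et al., 1998). Zeng and Lin (2006) studied transformation models with a specified link. Recent work on marginal models treats terminal events (Bellach and Kosorok, 2026; Cortese and Scheike, 2026) and index models for the shape and size of the rate (Sun and Sheng, 2023).

Meng et al. (2025), extending the survival framework of Tang et al. (2023), let the mean function solve $\mu_x'(t)=\exp\{x^\top\beta+\gamma(t)+g(\mu_x(t))\}$ with $\gamma$ and $g$ unknown. They maximize a non-homogeneous Poisson process (NHPP) pseudo-likelihood over splines. Their main result, Theorem 3, states that the coefficient estimator is root-$n$ asymptotically normal, and efficient if the process is an NHPP. Three kinds of assumption limit its scope.

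First, it fixes $\beta_1=1$. This is a normalization if $\gamma$ and $g$ may diverge at zero (Horowitz, 1996; Tang et al., 2023, Proposition 1). The theorem, however, requires both functions to be smooth up to zero. Then $\mu_x'(0)=\exp\{x^\top\beta+\gamma(0)+g(0)\}$ determines all of $\beta$. A Cox-type model whose first coefficient is $2$, for example, lies outside the theorem.

Second, it requires an exponential moment of $N(\tau)$, the number of events during the study, with exponent greater than one. For a Gamma frailty of variance $1/2$, as used in that paper's simulations, this fails once the expected count reaches $2/(e-1)\approx1.16$.

Third, conditions (C5), (C6), (C8) and (C9) of that paper assume that scores are not collinear, that smooth least favorable directions exist, and that the information is nonsingular. These conditions are hard to check.

Our main result, Theorem 4, gives root-$n$ normality and NHPP efficiency for the ratios $\beta_j/\beta_1$, for any $\beta_1\neq0$. It needs a second-moment condition, none of the four information conditions, and Hölder order two rather than three for $g$. The design and censoring conditions are listed in Section 4. When $\beta_1=1$, the limit is that of Meng et al. (2025). The estimator adds one linear correction to a norm-bounded SMPLE. If their condition (C8) is kept, the correction is unnecessary.

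We also determine how well the remaining degree of freedom, the scale of $\beta$, can be estimated. For known Hölder orders $p_1,p_2\ge2$, the minimax rate is set by the *smoother* function. If it is unknown which function has which order, the rate is set by the *rougher* one. Under one further condition on the counts, an undersmoothed version of the estimator gives uniformly valid Wald inference for all of $\beta$.

Identification of a scale from short durations is well known for single events in mixed proportional hazards models (Elbers and Ridder, 1982). So is the possible failure of the root-$n$ rate (Hahn, 1994; Ishwaran, 1996; Klaassen and Lenstra, 2000). Horowitz (1999) estimates a normalized transformation model and then recovers the scale at a slower rate. Ridder and Woutersen (2003) obtain root-$n$ estimation when the baseline hazard is parametric, positive and finite near zero. Our correction uses a shrinking version of their device: each function is corrected by a single polynomial on a relatively long first interval.

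We also use one-step estimation with a small pilot sample (Bickel, 1982) and sieve Riesz representers (Shen, 1997; Chen and Liao, 2014). The main technical step is an inequality showing that the linearized model degenerates in exactly two directions. It replaces the information conditions, and it shows that the length of the first interval controls the variance of the scale estimator.

Section 2 describes the model, Section 3 the estimators, and Section 4 the asymptotic results. Section 5 concludes. The proofs are in the Supplemental Materials that follow.

## 2 Model Setup

Let $N(t)$ count the events in $[0,t]$, for $t\le\tau$. The covariates are $X\in\mathbf R^d$, with support $\mathcal X$. The censoring time $C\le\tau$ is independent of $N$ given $X$. We observe $n$ independent copies of $\{X,C,N(t):t\le C\}$, and write $P$ for expectation and $P_n$ for the sample average.

For $\theta=(\beta,\gamma,g)$, let $\mu_\theta(t,x)$ solve

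$$
\mu_\theta'=e^{\psi_\theta},\qquad \psi_\theta(t,x)=x^\top\beta+\gamma(t)+g(\mu_\theta(t,x)),\qquad \mu_\theta(0,x)=0. \tag{1}
$$

The model is $E\{N(t)\mid X\}=\mu_{\theta_0}(t,X)$. A subscript $0$ stands for $\theta_0$. Adding a constant to $\gamma$ and subtracting it from $g$ leaves (1) unchanged, so we impose $\int_0^\tau\gamma=0$. No coordinate of $\beta$ is fixed.

Define

$$
R_\theta(t)=\int_0^te^{\gamma},\qquad F_\theta(u)=\int_0^ue^{-g},\qquad G_\theta=F_\theta^{-1},\qquad \kappa_\theta=g'e^gF_\theta .
$$

Then (1) is equivalent to $F_\theta(\mu_\theta)=e^{x^\top\beta}R_\theta(t)$.

For a direction $h=(b,v,w)$, put $T_\theta h=x^\top b+v(t)+w(\mu_\theta)$. A bar denotes the average $\bar\phi(t)=R_\theta(t)^{-1}\int_0^t\phi\,dR_\theta$. Implicit differentiation shows that the derivative of $\psi_\theta$ in direction $h$ is

$$
\dot\psi_\theta[h]=T_\theta h+\kappa_\theta(\mu_\theta)\,\overline{T_\theta h}. \tag{2}
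$$

The terms of (2) that involve $w$ form a function of $\mu_\theta$ alone. It is convenient to use that function as the third coordinate, and to work with

$$
D_\theta h=x^\top b+v(t)+\kappa_\theta(\mu_\theta)\{x^\top b+\bar v(t)\}+w(\mu_\theta). \tag{3}
$$

Indeed, $\dot\psi_\theta[h]=D_\theta(b,v,w+g'e^g\int_0^\cdot we^{-g})$. This change of coordinate is bounded on $L_2$ of a bounded interval, with bounded inverse $w\mapsto w-g'\int_0^\cdot w$.

## 3 Sieve Estimation with a One-Step Correction

### 3.1 Sieve Spaces and the Initial Estimator

For $p>0$ and $k=\lceil p\rceil-1$, let $\|f\|_{(p)}$ be $\sum_{j\le k}\|f^{(j)}\|_\infty$ plus the $(p-k)$-Hölder constant of $f^{(k)}$. Let $S^p$ be the class where this norm is finite. With $\gamma$ defined on $[0,\tau]$ and $g$ on $[0,\infty)$, set

$$
\Theta(M)=\Big\{\theta:\ |\beta|\le M,\ \|\gamma\|_{(p_1)}\le M,\ \|g\|_{(p_2)}\le M,\ \int_0^\tau\gamma=0\Big\}.
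$$

We suppose that $\theta_0\in\Theta(M_0)$ and $|X|\le M_0$, with $p_1,p_2,M_0$ known. Write

$$
\underline p=\min(p_1,p_2),\qquad \bar p=\max(p_1,p_2),\qquad \delta_n=n^{-\underline p/(2\underline p+1)}.
$$

Let $\mathbb S_n$ consist of the parameters whose two functions are splines of a fixed order at least $\lceil\bar p\rceil+1$. The knots are simple and lie at multiples of $\tau/K_n$, for any integer $K_n\ge n^{1/(2\underline p+1)}$.

Spline quasi-interpolation (Schumaker, 2007, Chapter 6), followed by centering, maps each $\theta\in\Theta(M_0)$ to some $\theta^{(n)}\in\mathbb S_n\cap\Theta(C_SM_0)$. This approximation has the same $\beta$ and uniform error $O(K_n^{-\underline p})$. The constant $C_S\geq1$ depends only on $\tau$, $p_1$, $p_2$ and the spline order.

Fix $M\ge2C_SM_0$ and put $\Theta=\Theta(M)$. The SMPLE $\tilde\theta_n$ maximizes

$$
\ell_n(\theta)=P_n\Big\{\int_0^C\psi_\theta(t,X)\,dN(t)-\mu_\theta(C,X)\Big\}
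$$

over $\Theta\cap\mathbb S_n$. On $\Theta$ we have $\mu_\theta\le\bar\mu:=\tau e^{M_0M+2M}$, so only finitely many spline coefficients enter $\ell_n$.

### 3.2 The One-Step Correction

Compute the SMPLE $\tilde\theta$ from the first $n_0=\lceil n/\log n\rceil$ subjects. A tilde denotes evaluation at this pilot. On the other $m=n-n_0$ subjects define

$$
\langle\phi_1,\phi_2\rangle_n=\frac1m\sum_{i>n_0}\int_0^{C_i}(\phi_1\phi_2)(t,X_i)\,d\tilde\mu(t,X_i),
$$

with seminorm $\|\cdot\|_n$. Choose $\eta_n\in[1/\log n,1]$, and let

$$
a_j=\eta_n n^{-1/(2p_j+1)},\qquad \bar a=\max(a_1,a_2),\qquad L_n=\lceil n^{1/2}\log n\rceil .
$$

The correction space $\mathbb H_n$ consists of all $h=(b,v,w)$ with $b\in\mathbf R^d$ and with $v,w$ as follows.

- The function $v$ is a polynomial of degree less than $p_1$ on $[0,a_1]$, is constant on each of $L_n$ equal cells of $(a_1,\tau]$, and has integral zero.
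- The function $w$ is a polynomial of degree less than $p_2$ on $[0,a_2]$ and is constant on each of $L_n$ equal cells of $(a_2,\bar\mu]$.

Let $\hat h=(\hat b,\hat v,\hat w)\in\mathbb H_n$ solve the linear equations

$$
\langle\tilde D\hat h,\tilde Dh\rangle_n=\frac1m\sum_{i>n_0}\int_0^{C_i}\tilde Dh\,(dN_i-d\tilde\mu_i)\qquad\text{for all }h\in\mathbb H_n. \tag{4}
$$

If there are several solutions, take the one of least $L_2$ norm. Our estimator is

$$
\hat\beta_n=\tilde\beta+\hat b .
$$

For standard errors, let $\hat{\mathbf r}=(\hat r_1,\dots,\hat r_d)^\top$, where $\hat r_j\in\tilde D\mathbb H_n$ satisfies $\langle\hat r_j,\tilde Dh\rangle_n=b_j$ on $\mathbb H_n$. These functions exist with probability tending to one. The sandwich estimator is

$$
\hat\Sigma_n=\frac1{m^2}\sum_{i>n_0}\Big\{\int_0^{C_i}\hat{\mathbf r}\,(dN_i-d\tilde\mu_i)\Big\}^{\otimes2}.
$$

To estimate the functions we smooth the correction. Let $\Pi_1$ and $\Pi_2$ act on $L_2[0,\tau]$ and $L_2[0,\bar\mu]$, with $\Pi_j$ the projection onto piecewise polynomials of degree less than $p_j$ on $J_j=\lceil n^{1/(2p_j+1)}\rceil$ equal cells. Let $\hat H(0)=0$, and let $\hat H'$ be $1+\Pi_2\hat w$ truncated to $[e^{-2M},e^{2M}]$. Set

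$$
\hat\gamma_n=\tilde\gamma+\Pi_1\hat v,\qquad \hat g_n=(\tilde g+\log\hat H')\circ\hat H^{-1}.
$$

## 4 Asymptotic Results

We use the following conditions, in which $c_0$ and $L$ are positive constants. The labels (C1)–(C9) always refer to Meng et al. (2025).

- **(A1)** $\theta_0\in\Theta(M_0)$, with $p_1,p_2\ge2$.
- **(A2)** $|X|\le M_0$, and the eigenvalues of $\operatorname{Var}(X)$ are at least $c_0$. Whenever $|\beta-\beta_0|\le c_0$, the law of $X^\top\beta$ dominates $c_0$ times Lebesgue measure on some interval of length $c_0$.
- **(A3)** $\Pr(C=\tau\mid X)\ge c_0$ almost surely.
- **(A4)** Almost surely, $t\mapsto E\{N(\tau)N(t)\mid X\}$ is Lipschitz with constant $L$.

Condition (A1) allows $p_2=2$, whereas (C4) needs $p_2\ge3$. Condition (A2) follows from (C2) when the covariate domain has an interior point and $\beta_0\ne0$. It also allows some covariates to be discrete. Condition (A3) is (C3) at the end of the study.

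Condition (A4) is (C7) with the factor $e^{\omega_0N(\tau)}$ replaced by $N(\tau)$. It holds for an NHPP with any independent multiplicative frailty of finite variance.

Below, "uniformly" means uniformly over all laws that satisfy the stated conditions with the same constants. Let $\|\phi\|^2=P\int_0^\tau\phi(t,X)^2dt$.

**Theorem 1 (Consistency).** *Under (A1)–(A4), the SMPLE satisfies, uniformly,*

$$
\|\psi_{\tilde\theta_n}-\psi_0\|=O_p(\delta_n),\qquad |\tilde\beta_n-\beta_0|+\|\tilde\gamma_n-\gamma_0\|_\infty=O_p(n^{-8/25}\log n).
$$

The second bound is crude, and the correction improves the rate for $\beta$. Let $\mu^*=\max_{x\in\mathcal X}\mu_0(\tau,x)$.

**Theorem 2 (Convergence rates).** *Assume (A1)–(A4) and take $\eta_n=1$. Then, uniformly,*

$$
|\hat\beta_n-\beta_0|=O_p\big(n^{-\bar p/(2\bar p+1)}\big),\qquad \|\hat\gamma_n-\gamma_0\|_{L_2[0,\tau]}=O_p\big(n^{-p_1/(2p_1+1)}\big).
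$$

*For each fixed law and each $u<\mu^*$, also $\|\hat g_n-g_0\|_{L_2[0,u]}=O_p(n^{-p_2/(2p_2+1)})$.*

Theorem 2 of Meng et al. (2025) gives one joint rate, which is never faster than $\delta_n$. Here each function has the usual rate for its own smoothness, although for $g$ we exclude the upper end of its domain. The next theorem shows that the rate for $\beta$ cannot be improved, even for Poisson data.

**Theorem 3 (Lower bounds).** *Fix a law of $(X,C)$ with $|X|\le M_0$. Let $P_\theta$ be the law of the sample when $N$ is an NHPP with mean $\mu_\theta$. Let $\theta_0\in\Theta(M')$, where $M'<M_0$, $p_1,p_2\geq2$ and $\beta_0\ne0$.*

*(a) There is $c>0$ such that, for every neighborhood $\mathcal U$ of $\theta_0$ in the supremum norm,*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\theta\in\Theta(M_0)\cap\,\mathcal U}P_\theta\big(|\check\beta-\beta|\ge cn^{-\bar p/(2\bar p+1)}\big)\ge\tfrac14,
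$$

*where the infimum is over all estimators.*

*(b) Suppose $\gamma_0=0$ and $g_0=0$. Enlarge $\Theta(M_0)$ to its union with the class obtained by exchanging $p_1$ and $p_2$. Then the same bound holds with $\underline p$ in place of $\bar p$.*

If $P_{\theta_0}$ satisfies (A1)–(A4), so do the nearby laws in part (a), with common constants. Theorem 2 therefore matches part (a). Applied with both orders equal to $\underline p$, it also matches part (b).

We now turn to the limiting distribution. Let $d\geq 2$, suppose that the first coordinate $\beta_{01}$ of $\beta_0$ is nonzero, and put $\vartheta(\beta)=(\beta_2,\dots,\beta_d)^\top/\beta_1$. Define

$$
\langle\phi_1,\phi_2\rangle_0=P\int_0^C\phi_1\phi_2\,d\mu_0 .
$$

Project the derivatives $\partial\psi_\theta/\partial\beta_j$ at $\theta_0$, for $j=2,\dots,d$, onto the closure of $\{\dot\psi_0[(0,v,w)]:v,w\text{ smooth}\}$ in this inner product. Let $\mathbf A^*$ be the vector of residuals, and set

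$$
A=P\int_0^C(\mathbf A^*)^{\otimes2}d\mu_0,\qquad \Xi^*=\int_0^C\mathbf A^*\,(dN-d\mu_0),\qquad B=P(\Xi^*)^{\otimes2}.
$$

These projections always exist. The next condition, which corresponds to (C8), is used only for the uncorrected estimator.

- **(A5)** Each projection equals $\dot\psi_0[(0,v_j^*,w_j^*)]$ for some $v_j^*,w_j^*\in S^2$.

**Theorem 4 (Asymptotic normality).** *Assume (A1)–(A4) and $\beta_{01}\ne0$.*

*(a) The matrix $A$ is nonsingular. For any $\eta_n\in[1/\log n,1]$,*

$$
\sqrt n\{\vartheta(\hat\beta_n)-\vartheta(\beta_0)\}=\beta_{01}^{-1}A^{-1}\sqrt n\,P_n\Xi^*+o_p(1)\ \to_d\ N\big(0,\ \beta_{01}^{-2}A^{-1}BA^{-1}\big). \tag{5}
$$

*If $N$ is an NHPP given $X$, then $B=A$, and $\vartheta(\hat\beta_n)$ is efficient in the NHPP model with unknown $\beta$, $\gamma\in S^{p_1}$ and $g\in S^{p_2}$.*

*(b) If (A5) also holds, then (5) holds for the full-sample SMPLE $\tilde\beta_n$ computed with $p_1=p_2=2$. When $\beta_{01}=1$, this is true whether or not the constraint $\beta_1=1$ is imposed.*

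For $\beta_{01}=1$, (5) is the expansion in Theorem 3 of Meng et al. (2025). Knowing the first coefficient therefore gives no first-order gain for the ratios. With $\eta_n=1$, one estimator attains both (5) and the minimax rate for the whole vector.

Inference on the whole vector uses one more condition.

- **(A6)** Almost surely, $\operatorname{Var}(\int_0^\tau\phi\,dN\mid X)\ge c_0\int_0^\tau\phi^2dt$ for all bounded $\phi$. Moreover, for a fixed sequence $\omega_k\to0$, the function $t\mapsto E[N(\tau)1\{N(\tau)>k\}N(t)\mid X]$ is Lipschitz with constant $\omega_k$.

Condition (A6) also holds for an NHPP with an independent frailty of finite variance.

**Theorem 5 (Inference for all coefficients).** *Assume (A1)–(A4) and (A6), and let $\eta_n\to0$. Then, uniformly and for every unit vector $\lambda$,*

$$
(\hat\beta_n-\beta_0)^\top\hat\Sigma_n^{-1}(\hat\beta_n-\beta_0)\to_d\chi^2_d,\qquad \frac{\lambda^\top(\hat\beta_n-\beta_0)}{(\lambda^\top\hat\Sigma_n\lambda)^{1/2}}\to_dN(0,1).
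$$

*Moreover, $\lambda^\top\hat\Sigma_n\lambda=O_p(\eta_n^{-1}n^{-2\bar p/(2\bar p+1)})$ in general, and $\lambda^\top\hat\Sigma_n\lambda=O_p(n^{-1})$ if $\lambda^\top\beta_0=0$.*

In particular, the restriction $\beta_1=1$ can be tested.

## 5 Conclusion

When the functional parameters are smooth up to zero, the ODE transformation model identifies every regression coefficient. Under (A1)–(A4), ratios of coefficients are estimable at the root-$n$ rate, and their common scale at the nonparametric rate of the smoother function.

Inference on the scale depends on smoothness at zero and on knowing the Hölder orders. Inference on the ratios can always be carried out with $p_1=p_2=2$. Efficiency is established only for Poisson processes. The results are asymptotic, and we have not studied the finite-sample choice of $a_1$ and $a_2$.

## Supplemental Materials

### S1 Preliminaries

Constants in $\lesssim$ and $\asymp$ depend only on $d,\tau,M$, the spline order and the constants in the conditions. Let $\mathbb H=\mathbf R^d\times L_2[0,\tau]\times L_2[0,\bar\mu]$. On $\Theta$, the function $\psi_\theta$ is bounded, $R_\theta(t)\asymp\mu_\theta(t,x)\asymp t$, $F_\theta(u)\asymp u$ and $|\kappa_\theta(u)|\lesssim u$. Together with (A3), this gives

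$$
\sup_x\int_0^\tau(D_\theta h)^2dt\lesssim\|h\|_{\mathbb H}^2,\qquad P\int_0^C\phi^2d\mu_\theta\asymp\|\phi\|^2. \tag{6}
$$

By the Cauchy–Schwarz inequality and (A4),

$$
E\Big[\Big(\int_0^C\phi\,dN\Big)^2\,\Big|\,X,C\Big]\le E\Big[N(\tau)\int_0^C\phi^2dN\,\Big|\,X,C\Big]\le L\int_0^C\phi^2dt. \tag{7}
$$

For $\theta_1,\theta_2\in\Theta$, using subscripts $1,2$ for evaluation at these parameters, we have $\psi_2-\psi_1=T_1(\theta_2-\theta_1)+g_2(\mu_2)-g_2(\mu_1)$. Also $|\mu_2'-\mu_1'|\lesssim|\psi_2-\psi_1|$. Integration and Gronwall's inequality yield

$$
\|T_1(\theta_2-\theta_1)\|\lesssim\|\psi_2-\psi_1\|,\qquad \sup_t|\mu_2-\mu_1|\lesssim\int_0^\tau|T_1(\theta_2-\theta_1)|\,dt. \tag{8}
$$

In particular, $\mu_\theta$ and $\psi_\theta$ are Lipschitz in $\theta$ for the supremum norm.

By scaling, the $L_2[0,s]$ distance from $\log t$ to the polynomials of a fixed degree is a positive constant times $\sqrt s$. Hence, if $f(t)=\log t+\text{const}+O(t\log(1/t))$, then for small $s$,

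$$
\inf_{\deg\pi<\bar p}\|f-\pi\|_{L_2[0,s]}\gtrsim\sqrt s. \tag{9}
$$

Write $\mathbb G_n=\sqrt n(P_n-P)$. We use three facts from van der Vaart (1998).

- A ball of $S^p$ on a bounded interval has supremum-norm entropy $O(\varepsilon^{-1/p})$ (Example 19.9).
- A class with envelope $\mathsf F$ satisfies $E\sup|\mathbb G_nf|\lesssim\int_0^{\|\mathsf F\|_{P,2}}\{1+\log N_{[\,]}(\varepsilon,L_2(P))\}^{1/2}d\varepsilon$ (Corollary 19.35).
- If this integral is finite, then $\mathbb G_n(\hat f-f)=o_p(1)$ whenever $\hat f$ lies in the class and $P(\hat f-f)^2=o_p(1)$ (Theorem 19.5 and Lemma 19.24).

### S2 The Two Degenerate Directions

Fix $\theta\in\Theta$ with $|\beta-\beta_0|\le c_0$, and omit the subscript $\theta$. Define

$$
e_1=(0,\ 1,\ -1-\kappa),\qquad e_2=\big(\beta,\ 1+\log R,\ -1-(1+\kappa)\log F\big).
$$

Both have bounded norm in $\mathbb H$. Since $\overline{1+\log R}=\log R$ and $\log F(\mu)=x^\top\beta+\log R$, we have $De_1=De_2=0$.

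For $h\in\mathbb H$, let $c+k(1+\log R)$ be the $L_2[0,\tau]$ projection of $v$ onto the span of $1$ and $\log R$. Put

$$
h^\circ=(b^\circ,v^\circ,w^\circ)=h-ce_1-ke_2 .
$$

The quantities $c,k,h^\circ$ are linear in $h$, and

$$
Dh=Dh^\circ,\qquad Th=x^\top b^\circ+v^\circ+w^\dagger(\mu),\quad\text{where }w^\dagger=w+c+k(1+\log F). \tag{10}
$$

If $\int v=0$, then $c=-k\tau^{-1}\int(1+\log R)$, so $|c|\lesssim|k|$.

Let $[z_0,z_0+c_0]$ be the interval in (A2). Set $u_\theta=G(e^{z_0+c_0/2}R(\tau))$ and $I=1\{\mu\le u_\theta\}$.

**Lemma 1.** *For all $h\in\mathbb H$,*

$$
|b^\circ|+\|v^\circ\|_2\lesssim\|I\,Th\|,\qquad |b^\circ|+\|v^\circ\|_2+\|w^\circ\|_{L_2[0,u_\theta]}\lesssim\|I\,Dh\| .
$$

*Consequently, $\sup_x\int_0^\tau I\,(Dh)^2dt\lesssim\|I\,Dh\|^2$.*

*Proof.* We use a quantitative form of the classical smoothing argument for Pexider's equation (Aczél, 1966). Let $\varepsilon=\|I\,Th\|$. Change variable to $y=\log R(t)\le y_0:=\log R(\tau)$, so that $dt\asymp e^ydy$. Write $\mathsf v(y)=v(t)$, $\mathsf w(y)=w(G(e^y))$ and $\mathsf m(z)=E(X^\top b\mid X^\top\beta=z)$.

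If $x^\top\beta\in J=(z_0,z_0+c_0/2)$, then $I=1$ for all $t$. By Jensen's inequality and (A2), the function $Z(y,z)=\mathsf m(z)+\mathsf v(y)+\mathsf w(y+z)$ satisfies

$$
\int_J\int_{-\infty}^{y_0}Z(y,z)^2e^y\,dy\,dz\lesssim\varepsilon^2 .
$$

Let $\varphi$ be a translate of a fixed smooth density, with compact support in $J$. Put $W(y)=\int\mathsf w(y+z)\varphi(z)dz$. Then

$$
\int Z\varphi\,dz=\int\mathsf m\varphi+\mathsf v+W,\qquad \int Z\varphi'dz=\int\mathsf m\varphi'-W'.
$$

Both functions have norm $O(\varepsilon)$ in $L_2(e^ydy)$. Hardy's inequality states that

$$
\int_{-\infty}^{y_0}\{f-f(y_0)\}^2e^ydy\le4\int_{-\infty}^{y_0}(f')^2e^ydy .
$$

Applied to $f=W-y\int\mathsf m\varphi'$, it shows that $W$ is within $O(\varepsilon)$ of an affine function of $y$. The same is then true of $\mathsf v$, so $\|v^\circ\|_2\lesssim\varepsilon$.

Let $u_1=\inf_{\theta\in\Theta,\,|x|\le M_0}\mu_\theta(\tau,x)$, so that $0<u_1\le u_\theta$. By (10) and the substitution $u=\mu(t,x)$,

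$$
\varepsilon^2\gtrsim\int_0^{u_1}P\{X^\top b^\circ+w^\dagger(u)\}^2du\ge u_1c_0|b^\circ|^2 .
$$

This proves the first inequality.

Differentiation verifies that $\int_0^tDh\,d\mu=e^{g(\mu)}F(\mu)(x^\top b+\bar v)+\int_0^\mu w$. Therefore

$$
Dh-g'(\mu)\int_0^tDh\,d\mu=T\Big(b,\ v,\ w-g'\int_0^\cdot w\Big).
$$

Because $I$ is nonincreasing in $t$, the left side times $I$ has norm $O(\|I\,Dh\|)$. The first inequality now gives $|b^\circ|+\|v^\circ\|_2\lesssim\|I\,Dh\|$. By (6) and (10), the same bound holds for $\|I\,w^\circ(\mu)\|$. Finally,

$$
\|I\,w^\circ(\mu)\|^2\asymp\int_0^{u_\theta}w^\circ(u)^2\Pr\{\mu(\tau,X)\ge u\}\,du,
$$

and the probability is at least $c_0^2/2$. The last assertion follows from (6), applied to $(b^\circ,v^\circ,w^\circ1_{[0,u_\theta]})$. ∎

### S3 Linearization

Let $\rho(u)=\Pr\{\mu_0(\tau,X)\ge u\}$ and $\|w\|_\rho^2=\int w^2\rho$, so that $\|w\|_\rho\asymp\|w(\mu_0)\|$. Suppose that $\theta\in\Theta$ and $\|\psi_\theta-\psi_0\|\le\delta$. Apply (8), (10) and Lemma 1 at $\theta_0$ to $(b,v,w)=\theta-\theta_0$. This gives

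$$
|b^\circ|+\|v^\circ\|_2+\|w^\dagger\|_\rho\lesssim\delta. \tag{11}
$$

**Lemma 2.** *In this setting, let $\delta$ be small and put $\epsilon=\delta^{4/5}\log(1/\delta)$. Then*

$$
|\beta-\beta_0|+\|\gamma-\gamma_0\|_\infty\lesssim\epsilon,\qquad \|\kappa_\theta(\mu_\theta)-\kappa_0(\mu_0)\|\lesssim\delta^{1/2}.
$$

*Let $(\theta_1,\theta_2)$ be $(\theta,\theta_0)$ in either order. Put $H=G_2\circ F_1$, and let $h_*$ be $\theta_2-\theta_1$ with its third coordinate replaced by $H'-1$. Then $\|H'\|_{(p_2)}\lesssim1$, $\|H'(\mu_1)-1\|\lesssim\epsilon$, and*

$$
\|e^{\psi_2-\psi_1}-1-D_1h_*\|\lesssim\delta^{13/10}\log(1/\delta). \tag{12}
$$

*Proof.* Take $s=\delta^{2/5}$. On any interval of length $s$, the function $v=\gamma-\gamma_0$ is within $O(s^2)$ of an affine function. On $[0,s]$, (9) and (11) thus give $|k|\sqrt s\lesssim\delta+s^{5/2}$. Hence $|k|+|c|+|b|\lesssim\delta^{4/5}$. On any interval $J$ of length $s$,

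$$
\sup_J|v|\lesssim s^{-1/2}\|v\|_{L_2(J)}+s^2\lesssim s^{-1/2}\delta+|k|\log(1/s)+s^2\lesssim\epsilon .
$$

Now take $s=\delta^{1/2}$. Since $w'$ is Lipschitz and $|\log F_0(u)-\log F_0((1-s)u)|\lesssim s$,

$$
u|w'(u)|\lesssim s^{-1}\big|w^\dagger(u)-w^\dagger((1-s)u)\big|+|k|+s .
$$

Because $\rho$ is nonincreasing, $\|w^\dagger((1-s)\,\cdot)\|_\rho\lesssim\|w^\dagger\|_\rho$. Thus $\|uw'\|_\rho\lesssim\delta^{1/2}$. The identity $\kappa_\theta(\mu_\theta)=g'(\mu_\theta)e^{\psi_\theta-\gamma}R_\theta$ gives

$$
|\kappa_\theta(\mu_\theta)-\kappa_0(\mu_0)|\lesssim\mu_0|w'(\mu_0)|+|\mu_\theta-\mu_0|+|\psi_\theta-\psi_0|+\epsilon ,
$$

which proves the bound for $\kappa$.

The equation $H'=\exp(g_2\circ H-g_1)$ gives $\|H'\|_{(p_2)}\lesssim1$ by repeated differentiation. Let $(b,v)$ now denote the first two coordinates of $h_*$. Put $y_j=\log F_j(\mu_j)$ and $Z_j(y)=g_j(G_j(e^y))$. On the relevant range $Z_j'$ is bounded and Lipschitz, and

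$$
Z_j'(y_j)=\kappa_j(\mu_j),\qquad H'(\mu_1)=e^{Z_2(y_1)-Z_1(y_1)}.
$$

With bars taken at $\theta_1$, we have $y_2-y_1=x^\top b+\log\overline{e^v}=x^\top b+\bar v+O(\epsilon^2)$. Therefore

$$
\begin{aligned}
e^{\psi_2-\psi_1}&=H'(\mu_1)\exp\{x^\top b+v+Z_2(y_2)-Z_2(y_1)\}\\
&=H'(\mu_1)\big\{1+x^\top b+v+\kappa_2(\mu_2)(x^\top b+\bar v)+O(\epsilon^2)\big\}.
\end{aligned}
$$

It follows that $|H'(\mu_1)-1|\lesssim\epsilon+|\psi_2-\psi_1|$. It also follows that the function in (12) is bounded by a constant times

$$
\epsilon\,\{\epsilon+|H'(\mu_1)-1|+|\kappa_2(\mu_2)-\kappa_1(\mu_1)|\}.
$$

Its norm is thus $O(\epsilon\delta^{1/2})$. ∎

### S4 Proof of Theorem 1

Write $p=\underline p$ and $f=\psi_\theta-\psi_0$. Since $f$ is bounded,

$$
E\{\ell_n(\theta)-\ell_n(\theta_0)\}=-P\int_0^C(e^f-1-f)\,d\mu_0\asymp-\|f\|^2 .
$$

One subject contributes to $\ell_n(\theta)-\ell_n(\theta_0)$ the amount

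$$
\int_0^CT_0(\theta-\theta_0)\,dN+\Big[\int_0^C\{g(\mu_\theta)-g(\mu_0)\}\,dN-(\mu_\theta-\mu_0)(C,X)\Big]. \tag{13}
$$

We show that each of the two terms has $E\sup_{\|f\|\le\delta}|\mathbb G_n(\cdot)|\lesssim\delta^{1-1/(2p)}$ for $\delta\lesssim1$.

For the first term, let $\phi=T_0(\theta-\theta_0)$, so that $\|\phi\|\lesssim\delta$. Obtain $\phi_j$ by replacing the two functions in $\theta-\theta_0$ with piecewise Taylor polynomials on $2^j$ equal cells. The $\phi_j$ lie in nested linear spaces of dimension $O(2^j)$, and $\|\phi-\phi_j\|_\infty\lesssim2^{-jp}$.

On a $q$-dimensional space, (7) and expansion in an orthonormal basis give $E\sup_{\|\phi\|\le1}|\mathbb G_n\int_0^C\phi\,dN|\lesssim\sqrt q$. Choose $j_0$ with $2^{-j_0p}\asymp\delta$. Telescoping bounds the first term by a constant times

$$
\delta2^{j_0/2}+\sum_{j>j_0}2^{j/2-jp}\lesssim\delta^{1-1/(2p)} .
$$

For the second term, (8), (10), (11) and the Cauchy–Schwarz inequality give

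$$
\sup_t|\mu_\theta-\mu_0|\lesssim\delta\,Q(X),\qquad Q(X)^2=1+\int_0^{\mu_0(\tau,X)}\frac{du}{\rho(u)} .
$$

By Fubini's theorem, $PQ^2\le1+\bar\mu$. The second term therefore has an envelope of order $\delta Q(X)\{1+N(\tau)\}$, whose $L_2(P)$ norm is $O(\delta)$. This term is also Lipschitz in $\theta$ with a factor of order $1+N(\tau)$, so its bracketing entropy is $O(\varepsilon^{-1/p})$. The bracketing inequality gives the claimed bound.

By (7) and (8), $\ell_n(\tilde\theta_n)\ge\ell_n(\theta_0^{(n)})\geq\ell_n(\theta_0)-O_p(\delta_n^2)$. Fix $K$. For all large $j$, Markov's inequality bounds the probability that some $\theta$ with $2^{j-1}\delta_n<\|f\|\le2^j\delta_n$ has $\ell_n(\theta)\ge\ell_n(\theta_0)-K\delta_n^2$ by a constant times

$$
\frac{(2^j\delta_n)^{1-1/(2p)}}{\sqrt n\,4^j\delta_n^2}\le2^{-j}.
$$

Summing over $j$ proves the first assertion. The second follows from Lemma 2 and $\delta_n\le n^{-2/5}$. ∎

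### S5 The Linear Step and Proof of Theorem 2

In this section and in Section S7, $c,k,h^\circ$ are taken at the pilot $\tilde\theta$. Let $\mathcal F_n$ be generated by the pilot sample and all the $(X_i,C_i)$. Define

$$
\mathbb M_n\phi=\frac1m\sum_{i>n_0}\int_0^{C_i}\phi\,(dN_i-d\mu_{0i}).
$$

For $\mathcal F_n$-measurable $\phi$, (7) shows that $\mathbb M_n\phi$ has conditional mean zero and conditional variance $O(\|\phi\|_n^2/n)$. In particular, the right side of (4) vanishes almost surely on $\{h\in\mathbb H_n:\|\tilde Dh\|_n=0\}$. Hence (4) has a solution.

**Lemma 3.** *With probability tending to one uniformly, all $h\in\mathbb H_n$ satisfy*

$$
|b^\circ|+\|v^\circ\|_2+\|w^\circ\|_{L_2[0,u_{\tilde\theta}]}+\|w^\circ(\tilde\mu)\|_n+\sqrt{\bar a}\,(|c|+|k|)\lesssim\|\tilde Dh\|_n .
$$

*Proof.* Condition on the pilot. By Theorem 1 we may assume that Lemma 1 applies to it. The space $\{I\tilde Dh:h\in\mathbb H_n\}$ has dimension $O(L_n)$. Take a basis that is orthonormal for $P\int_0^C\phi_1\phi_2\,d\tilde\mu$.

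By the last assertion of Lemma 1, each subject's Gram matrix has bounded eigenvalues, and hence squared Frobenius norm $O(L_n)$. The average Gram matrix therefore differs from the identity by $O_p\{(L_n/n)^{1/2}\}=o_p(1)$. So $\|I\tilde Dh\|\lesssim\|\tilde Dh\|_n$ on $\mathbb H_n$, with probability tending to one.

Lemma 1 now bounds the first three terms, and (6) and (10) bound the fourth. Since $\int v=0$, the coefficient $c$ is a bounded multiple of $k$. Thus $v-v^\circ$ and $w^\circ-w$ are each $k$ times a function covered by (9). The functions $v$ and $w$ are polynomials on their first cells, so

$$
|k|\sqrt{a_1}\lesssim\|v^\circ\|_{L_2[0,a_1]},\qquad |k|\sqrt{a_2}\lesssim\|w^\circ\|_{L_2[0,a_2]} .
$$

This bounds the last term. ∎

Apply Lemma 2 with $(\theta_1,\theta_2)=(\tilde\theta,\theta_0)$. The pilot has $\delta=O_p\{(\log n/n)^{2/5}\}$. The remainder in (12) is therefore of order $n^{-13/25}$ up to logarithms, which is $o_p(n^{-1/2})$. By Markov's inequality given the pilot, the same holds in $\|\cdot\|_n$.

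Approximate $h_*$ by $h_n\in\mathbb H_n$ as follows. Keep the first coordinate $\beta_0-\tilde\beta$, use Taylor polynomials on the first cells and averages on the other cells, and center the second coordinate. Then

$$
\|h_n-h_*\|_{\mathbb H}\lesssim a_1^{p_1+1/2}+a_2^{p_2+1/2}+L_n^{-1}\lesssim\eta_nn^{-1/2}. \tag{14}
$$

Hence $\mathcal E=e^{\psi_0-\tilde\psi}-1-\tilde Dh_n$ satisfies

$$
\|\mathcal E\|_n\lesssim\eta_nn^{-1/2}+o_p(n^{-1/2}). \tag{15}
$$

Let $\Lambda$ be an $\mathcal F_n$-measurable linear functional with $|\Lambda h|\le\sigma\|\tilde Dh\|_n$ on $\mathbb H_n$. It has a representer $\hat r\in\tilde D\mathbb H_n$ with $\|\hat r\|_n\le\sigma$. Equation (4) gives

$$
\Lambda(\hat h-h_n)=\mathbb M_n\hat r+\langle\hat r,\mathcal E\rangle_n,\qquad E\big[\{\Lambda(\hat h-h_n)\}^2\mid\mathcal F_n\big]\lesssim\sigma^2(n^{-1}+\|\mathcal E\|_n^2). \tag{16}
$$

We need one more fact, for a fixed law. The functions $\psi_\theta$ and $\kappa_\theta(\mu_\theta)$ are Lipschitz in $(t,x)$, uniformly over $\Theta$. If $\|\psi_\theta-\psi_0\|\to0$, Lemma 2 and the Arzelà–Ascoli theorem therefore give

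$$
\gamma\to\gamma_0,\quad\psi_\theta\to\psi_0,\quad\mu_\theta\to\mu_0,\quad\kappa_\theta(\mu_\theta)\to\kappa_0(\mu_0)\quad\text{uniformly on }[0,\tau]\times\mathcal X. \tag{17}
$$

So for $u_2<\mu^*$, the fraction of subjects with $\tilde\mu(C_i,X_i)\ge u_2$ stays bounded away from zero in probability. By Lemma 3,

$$
\|w^\circ\|_{L_2[0,u_2]}\le O_p(1)\,\|\tilde Dh\|_n\qquad\text{for all }h\in\mathbb H_n. \tag{18}
$$

*Proof of Theorem 2.* Since $b=b^\circ+k\tilde\beta$, Lemma 3 allows $\sigma\lesssim\bar a^{-1/2}$ for $c$, $k$ and each coordinate of $b$. Then (15) and (16) give $|\hat\beta_n-\beta_0|=O_p\{(n\bar a)^{-1/2}\}$, which is the stated rate.

Each of the $O(J_1)$ orthonormal coordinates of $\Pi_1v^\circ$ is a functional with $\sigma\lesssim1$. For $h=\hat h-h_n$, (16) thus gives

$$
\|\Pi_1v\|_2^2=O_p\{(J_1+\bar a^{-1})/n\}=O_p(J_1/n).
$$

The projection error of $\gamma_0-\tilde\gamma$ is $O(J_1^{-p_1})$. With (14), this proves the rate for $\hat\gamma_n$.

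Fix $u<u_2<\mu^*$. Repeat the argument for $w$ on the cells that meet $[0,u_2]$, using (18) on a slightly longer interval. Since $H'\in[e^{-2M},e^{2M}]$, truncation does not increase the error. Hence $\|\hat H'-H'\|_{L_2[0,u_2]}=O_p(n^{-p_2/(2p_2+1)})$. From $g_0\circ H=\tilde g+\log H'$ we obtain

$$
(\hat g_n-g_0)\circ\hat H=\log\hat H'-\log H'+g_0\circ H-g_0\circ\hat H .
$$

This gives the rate for $\hat g_n$ on $[0,\hat H(u_2)]$. Finally, Lemma 2 and (17) imply $H'\to1$ in $L_2[0,u_2]$ in probability. So $\hat H(u_2)>u$ with probability tending to one. ∎

### S6 Proof of Theorem 3

Let $\chi$ be smooth on $[0,\infty)$, constant on $[0,1/2]$, and equal to $\log s$ for $s\ge1$. Given $p\geq2$, put $a=n^{-1/(2p+1)}$ and $\varepsilon=c_1a^p$, with $c_1$ small. Define

$$
\Phi(s)=s\exp[\varepsilon\{\log a+\chi(s/a)\}],\qquad \phi=\log\Phi'.
$$

Then $\Phi(s)=s^{1+\varepsilon}$ for $s\ge a$. On any fixed bounded interval,

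$$
\|\phi\|_\infty\lesssim\varepsilon\log(1/a),\qquad \|\phi^{(j)}\|_\infty\lesssim\varepsilon a^{-j}\ \ (1\le j\le\lceil p\rceil),\qquad |s\phi'(s)|\lesssim\varepsilon .
$$

In particular, $\|\phi\|_{(p)}\lesssim c_1$.

(a) Take $p=\bar p$ and

$$
\theta_1=\big((1+\varepsilon)\beta_0,\ \gamma_0+\phi\circ R_0,\ g_0-\phi\circ F_0\big),
$$

so that $R_1=\Phi\circ R_0$ and $F_1=\Phi\circ F_0$. Cut off the perturbation of $g_0$ smoothly beyond $\bar\mu$, and move a constant between the two functions to center $\gamma_1$. Neither operation changes $\mu_1$. For small $c_1$ and large $n$, we have $\theta_1\in\Theta(M_0)\cap\mathcal U$.

With $V=x^\top\beta_0$, the mean $\mu_1$ solves $\Phi(F_0(\mu_1))=e^{(1+\varepsilon)V}\Phi(R_0)$. Thus $\mu_1=\mu_0$ whenever $R_0\ge a$ and $e^VR_0\ge a$. So $f=\psi_1-\psi_0$ vanishes outside a time interval of length $O(a)$. Moreover,

$$
T_0(\theta_1-\theta_0)=\varepsilon V+\phi(R_0)-\phi(e^VR_0)=O(\varepsilon),
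$$

so $|f|\lesssim\varepsilon$ by (8). The Kullback–Leibler divergence between the two sample laws is

$$
nP\int_0^C(e^f-1-f)\,d\mu_0\lesssim na\varepsilon^2=c_1^2 .
$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then errs by at least $\varepsilon|\beta_0|/2$ with probability at least $1/4$ under one of the two laws.

(b) Take $p=\underline p$, and compare the parameters whose triples $(\beta,R,F)$ are

$$
(\beta_0,\ \mathrm{id},\ \Phi^{-1})\qquad\text{and}\qquad\big((1+\varepsilon)\beta_0,\ \Phi,\ \mathrm{id}\big).
$$

Apply the same cutoff and centering. The first parameter has $\gamma=0$ and $g=\phi\circ\Phi^{-1}$, with $\|g\|_{(\underline p)}\lesssim c_1$. The second has constant $g$ and $\|\gamma\|_{(\underline p)}\lesssim c_1$. Both belong to the enlarged class and converge to $\theta_0$. The second arises from the first by the transformation in (a), so the same divergence bound applies. ∎

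### S7 Proof of Theorem 4

**The information.** The nuisance space is the closure of $\{D_0(0,v,w)\}$. Lemma 1 at $\theta_0$ gives, for $z\ne0$,

$$
z^\top Az\gtrsim\inf_{s\in\mathbf R}\big|(0,z^\top)^\top-s\beta_0\big|^2>0 .
$$

So $A$ is nonsingular. Let $\mathbf r=\beta_{01}^{-1}A^{-1}\mathbf A^*$. Subtracting $(b_1/\beta_{01})e_2$, taken at $\theta_0$, from $h$ leaves $D_0h$ unchanged and makes $b_1$ zero. Hence

$$
\langle\mathbf r,D_0h\rangle_0=\beta_{01}^{-1}\{(b_2,\dots,b_d)^\top-b_1\vartheta(\beta_0)\}\qquad(h\in\mathbb H). \tag{19}
$$

Fix a coordinate $r$ of $\mathbf r$, and write the corresponding right side as $\lambda^\top b$. Then $\lambda^\top\beta_0=0$. The corresponding coordinate of $\vartheta(\beta)-\vartheta(\beta_0)$ equals $(\beta_{01}/\beta_1)\lambda^\top(\beta-\beta_0)$. Both estimators are consistent, so it suffices to prove, for each of them, that

$$
\lambda^\top(\beta-\beta_0)=P_n\int_0^Cr\,(dN-d\mu_0)+o_p(n^{-1/2}). \tag{20}
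$$

The central limit theorem then applies by (7).

**Part (a), step 1.** We show that

$$
\sup_{\|h\|_{\mathbb H}\le1}|\langle r,\tilde Dh\rangle_n-\lambda^\top b|=o_p(1). \tag{21}
$$

For one subject, consider the functional $\Psi_\theta:h\mapsto\int_0^Cr\,D_\theta h\,d\mu_\theta$. By (6), its norm is $O(\|r(\cdot,X)\|_2)$. We claim that $\Psi_\theta\to\Psi_0$ in norm along any sequence as in (17).

For the $(b,v)$ part, the multipliers converge uniformly. The operator $v\mapsto\kappa_\theta(\mu_\theta)\bar v$ has a bounded kernel that converges pointwise, so it converges in operator norm.

The $w$ part is represented by $(r1_{[0,C]})\circ\mu_\theta^{-1}$, extended by zero. This converges in $L_2$ if $r1_{[0,C]}$ is replaced by a continuous function with compact support in $(0,\tau)$. It converges in general by density, because $\mu_\theta'$ is bounded. This proves the claim.

Dominated convergence and (19) show that $P\Psi_{\tilde\theta}$ converges in norm, in probability, to $h\mapsto\lambda^\top b$. Given the pilot, the sample mean of these Hilbert space elements is within $O_p(n^{-1/2})$ of $P\Psi_{\tilde\theta}$. This proves (21).

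**Step 2.** Let $\hat r=\lambda^\top\hat{\mathbf r}$. We show that $\|\hat r-r\|_n=o_p(1)$. By Lemma 3, Theorem 1 and $\bar a\ge n^{-1/5}/\log n$, all $h\in\mathbb H_n$ satisfy

$$
|\lambda^\top(b-b^\circ)|=|k\,\lambda^\top(\tilde\beta-\beta_0)|\le o_p(1)\,\|\tilde Dh\|_n. \tag{22}
$$

Fix $u_2<\mu^*$, and write

$$
\tilde Dh=\tilde D(b^\circ,v^\circ,w^\circ1_{[0,u_2]})+w^\circ(\tilde\mu)1\{\tilde\mu>u_2\}.
$$

Apply (18) and (21) to the first term, and the Cauchy–Schwarz inequality to the second. With Lemma 3 and (22), this gives, for all $h\in\mathbb H_n$,

$$
|\langle r-\hat r,\tilde Dh\rangle_n|\lesssim\big[o_p(1)+\|r1\{\tilde\mu>u_2\}\|_n\big]\,\|\tilde Dh\|_n .
$$

By (17), the tail norm is at most a constant times $\|r1\{\mu_0>2u_2-\mu^*\}\|+o_p(1)$. The deterministic term tends to zero as $u_2\uparrow\mu^*$, and the constant does not depend on $u_2$. So $\hat r$ is within $o_p(1)$ of the empirical projection of $r$ onto $\tilde D\mathbb H_n$.

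It remains to show that this projection is close to $r$. Given $\varepsilon>0$, choose $h$ with Lipschitz components and $\|D_0h-r\|<\varepsilon$. By subtracting a multiple of $e_1$ at $\theta_0$, we may take $\int v=0$. By (17), $\|\tilde Dh-D_0h\|=o_p(1)$. The distance in $\mathbb H$ from $h$ to $\mathbb H_n$ tends to zero. By (6), the empirical distance from $r$ to $\tilde D\mathbb H_n$ is thus $O(\varepsilon)+o_p(1)$, as required.

**Step 3.** By (16), $\lambda^\top(\hat\beta_n-\beta_0)=\mathbb M_n\hat r+\langle\hat r,\mathcal E\rangle_n$. Step 2 and the conditional variance bound give $\mathbb M_n(\hat r-r)=o_p(n^{-1/2})$. Step 2, (12) and (15) give

$$
\langle\hat r,\mathcal E\rangle_n=\langle r,\tilde D(h_*-h_n)\rangle_n+o_p(n^{-1/2}).
$$

The first coordinate of $h_*-h_n$ is zero, so (14) and (21) make the right side $o_p(n^{-1/2})$. Since $n_0/n\to0$, (20) follows.

For an NHPP, the map $\phi\mapsto\int_0^C\phi\,(dN-d\mu_0)$ is an isometry from $\langle\cdot,\cdot\rangle_0$ into $L_2(P)$. Hence $B=A$. A smooth path $\theta_0+sh$ has score $\int_0^C\dot\psi_0[h](dN-d\mu_0)$. The influence function in (5) lies in the closed span of these scores, and by (19) it represents the derivative of $\vartheta$. It is therefore the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23).

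**Part (b).** Now $\delta_n=n^{-2/5}$, and $\tilde\theta$ denotes the full-sample SMPLE. We perturb within the convex sieve, as in Shen (1997). By (A5), $r=\dot\psi_0[h^*]$, where $h^*$ has $b_1=0$ and functional components in $S^2$. After centering $h^*$ and multiplying $r,\lambda,h^*$ by a small constant, we have $h^*\in\Theta(M_0)$. Then $\theta_0^{(n)}\pm h^{*(n)}\in\Theta\cap\mathbb S_n$. Define

$$
h^\pm=\theta_0^{(n)}\pm h^{*(n)}-\tilde\theta,\qquad s_\theta[h]=\int_0^C\dot\psi_\theta[h]\,(dN-d\mu_\theta).
$$

Since $\tilde\theta$ maximizes $\ell_n$ over a convex set, $P_ns_{\tilde\theta}[h^\pm]\le0$.

By (2), (8) and Theorem 1, $\|\dot\psi_{\tilde\theta}[\theta_0^{(n)}-\tilde\theta]\|=O_p(\delta_n)$. By (2) and Lemma 2, $\|\dot\psi_{\tilde\theta}[h^{*(n)}]-r\|=O_p(\delta_n^{1/2})$. Hence

$$
\|\dot\psi_{\tilde\theta}[h^\pm]\mp r\|=O_p(\delta_n^{1/2}). \tag{23}
$$

For $\theta\in\Theta$ and $h\in\Theta(2M)$, the function $s_\theta[h]$ is Lipschitz in $(\theta,g',h)$ for the supremum norm, with a factor of order $1+N(\tau)$. This class has bracketing entropy $O(\varepsilon^{-1})$. By (7), (23) and Theorem 1,

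$$
\mathbb G_ns_{\tilde\theta}[h^\pm]=\pm\mathbb G_ns_0[h^*]+o_p(1).
$$

Next use (23), then (12) with $(\theta_1,\theta_2)=(\theta_0,\tilde\theta)$, and then (19). Since $\delta_n^{3/2}=o(n^{-1/2})$,

$$
Ps_{\tilde\theta}[h^\pm]=-\big\langle\dot\psi_{\tilde\theta}[h^\pm],\,e^{\tilde\psi-\psi_0}-1\big\rangle_0=\mp\lambda^\top(\tilde\beta-\beta_0)+o_p(n^{-1/2}).
$$

Therefore $\pm\{P_ns_0[h^*]-\lambda^\top(\tilde\beta-\beta_0)\}\le o_p(n^{-1/2})$, which is (20).

If $\beta_{01}=1$, every comparison point used here and in Section S4 has first coefficient one. The proof thus also covers the constrained estimator. ∎

### S8 Proof of Theorem 5

Every bound in this proof is uniform; in particular, (17) is not used. Let $\Sigma_n=\operatorname{Var}(\mathbb M_n\hat{\mathbf r}\mid\mathcal F_n)$. By (7) and (A6),

$$
\lambda^\top\Sigma_n\lambda\asymp\|\lambda^\top\hat{\mathbf r}\|_n^2/m .
$$

This is positive for a unit vector $\lambda$, because $\lambda^\top\hat{\mathbf r}$ represents a nonzero functional. By Lemma 3 it is $O_p\{(n\bar a)^{-1}\}$. If $\lambda^\top\beta_0=0$, then (22) shows that it is $O_p(n^{-1})$.

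For an $\mathcal F_n$-measurable unit vector $z$, put

$$
\phi=m^{-1/2}z^\top\Sigma_n^{-1/2}\hat{\mathbf r},\qquad S_i=\int_0^{C_i}\phi\,(dN_i-d\mu_{0i}).
$$

Then $\|\phi\|_n\asymp1$ and $m^{-1}\sum_iE(S_i^2\mid\mathcal F_n)=1$. Since $\eta_n\to0$, (15) and (16) give

$$
z^\top\Sigma_n^{-1/2}(\hat\beta_n-\beta_0)=m^{-1/2}\sum_{i>n_0}S_i+o_p(1).
$$

We first bound $\phi$. Write $\phi=\tilde Dh$ with $h\in\mathbb H_n$. Lemma 3 gives $|b|+\|v\|_2+\|w\|_{L_2[0,a_2]}\lesssim\bar a^{-1/2}$. Every cell has length at least a constant times $1/L_n$. Hence $|\tilde D(b,v,0)|$ and $\sup_{[0,a_2]}|w|$ are $O(s_n)$, where

$$
s_n^2=L_n/\bar a\lesssim n^{7/10}\log^2n .
$$

For every other cell $J$ of $w$, the function $\phi$ is empirically orthogonal to $1_J(\tilde\mu)$. If $\|1_J(\tilde\mu)\|_n>0$, the value of $w$ on $J$ is thus a weighted average of $-\tilde D(b,v,0)$. Otherwise the cell contributes nothing to any of our integrals, almost surely. So we may take $|\phi|\lesssim s_n$.

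It follows that $|S_i|\lesssim s_n\{1+N_i(\tau)\}$. For fixed $\varepsilon>0$, the event $|S_i|>\varepsilon\sqrt m$ therefore implies $N_i(\tau)>k_n$, for a deterministic sequence $k_n\to\infty$. Also

$$
S_i^2\lesssim N_i(\tau)\int_0^{C_i}\phi^2dN_i+\int_0^{C_i}\phi^2dt .
$$

By (A6) and Markov's inequality,

$$
\frac1m\sum_{i>n_0}E\big[S_i^21\{|S_i|>\varepsilon\sqrt m\}\mid\mathcal F_n\big]\lesssim(\omega_{k_n}+k_n^{-1})\|\phi\|_n^2\to0 .
$$

This is the Lindeberg condition for the conditionally independent $S_i$. It gives $m^{-1/2}\sum_iS_i\to_dN(0,1)$ and, by truncation, $m^{-1}\sum_iS_i^2\to_p1$.

Define $\hat S_i$ like $S_i$, with $\tilde\mu$ in place of $\mu_0$. By Theorem 1,

$$
\frac1m\sum_{i>n_0}(\hat S_i-S_i)^2\lesssim s_n^2\|\tilde\psi-\psi_0\|_n^2=O_p(n^{-1/10}\log^3n).
$$

Hence $z^\top\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}z=m^{-1}\sum_i\hat S_i^2\to_p1$. By polarization, $\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}$ converges in probability to the identity, so the variance bounds carry over to $\hat\Sigma_n$. The Cramér–Wold device gives the chi-square limit. Taking $z$ proportional to $\Sigma_n^{1/2}\lambda$ gives the normal limit. ∎

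## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

Bellach, A. and Kosorok, M. R. (2026). Pseudo-likelihood regression for the marginal rate of recurrent events with a competing terminal event. arXiv:2605.25934.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Chen, X. and Liao, Z. (2014). Sieve M inference on irregular parameters. *Journal of Econometrics* 182, 70–86.

Cortese, G. and Scheike, T. H. (2026). Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Review of Economic Studies* 49, 403–409.

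Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. *Review of Economic Studies* 61, 607–629.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64, 103–137.

Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica* 67, 1001–1028.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Annals of Statistics* 24, 1572–1585.

Klaassen, C. A. J. and Lenstra, A. J. (2000). Zero information in the two-sample mixed proportional hazards model. Working paper, University of Amsterdam.

Lin, D. Y., Wei, L. J., Yang, I. and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. *Journal of the Royal Statistical Society B* 62, 711–730.

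Lin, D. Y., Wei, L. J. and Ying, Z. (1998). Accelerated failure time models for counting processes. *Biometrika* 85, 605–618.

Meng, B., Tang, W., Xu, G. and Zhu, J. (2025). Recurrent event analysis with ordinary differential equations. arXiv:2507.20396.

Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. *Econometrica* 71, 1579–1589.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, third edition. Cambridge University Press.

Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics* 25, 2555–2591.

Sun, Y. and Sheng, Y. (2023). Statistical inference for counting processes under shape heterogeneity. arXiv:2305.01817.

Tang, W., He, K., Xu, G. and Zhu, J. (2023). Survival analysis via ordinary differential equations. *Journal of the American Statistical Association* 118, 2406–2421.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

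Zeng, D. and Lin, D. Y. (2006). Efficient estimation of semiparametric transformation models for counting processes. *Biometrika* 93, 627–640.
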